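# Strong inhibitory pulses drive the shot-noise mean field of balanced networks to phase synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse networks of quadratic integrate-and-fire neurons with instantaneous inhibition are described, at the mean-field level, by a shot-noise population equation. We determine its nonlinear dynamics up to the onset of synchrony, for any fixed in-degree $K$, as the rescaled pulse amplitude $\alpha$ tends to infinity. On times of order $\alpha$ the firing rate obeys a closed slow equation. In this equation the spikes condense on a null set of firing times, for every positive analytic initial density except the asynchronous one. For each $\delta>0$ there is an open dense set of positive continuous initial densities, including the uniform one, for which the Kuramoto order parameter exceeds $1-\delta$ during a number of cycles proportional to $\alpha$. The fraction of neurons firing per cycle nevertheless tends to $\log(1+K)/K$. This synchrony also occurs in large finite networks whose pulses are delivered to random targets.

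---

***Introduction.*** Units that interact through brief pulses, such as fireflies or cardiac cells, can fall into step from a disordered state. For excitatory all-to-all coupling this is the content of the Mirollo–Strogatz theorem [1]. Many brain rhythms, however, are attributed to inhibitory neurons with few connections, each of which skips most cycles [2].

Such populations are usually studied in the framework of balanced networks [3], with the synaptic input replaced by Gaussian noise. For leaky integrate-and-fire neurons, oscillations then arise from transmission delays [4,5], while instantaneous inhibition of any strength leads to relaxation [6]. Quadratic integrate-and-fire (QIF) neurons behave differently, since simulations show oscillations without delay at large in-degree [7,8]. Similar numerical evidence exists for neurons with superlinear drift [9].

Goldobin, di Volo and Torcini [10] kept the pulses discrete. Their *complete mean field* (CMF) predicts oscillations also at small in-degree and weak drive, where the diffusion approximation predicts none. These were later attributed to "cluster activation" [11]. The evidence consists of simulations and of linear and weakly nonlinear computations on a truncated Fourier hierarchy. A two-cumulant reduction is available, but loses accuracy at weak drive [12]. Related equations with finite jumps appear in [13,14], and a Hopf bifurcation is proved for a stochastic integrate-and-fire model in [15]. These works do not determine how far a strongly inhibited population moves from asynchrony, or by what law.

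In this Letter we answer both questions in the weak-drive limit of the CMF, at every fixed in-degree. We derive a closed equation for modulations of finite amplitude (Theorem 1) and show that it typically compresses the spikes into sharp volleys (Theorem 2). The population then comes arbitrarily close to complete phase synchrony (Theorem 3). The proofs are completed in the Supplemental Material (SM) below.

***The balanced network.*** The membrane potentials obey $\dot V_i=V_i^2+I$ with $I>0$. A neuron fires at $V_i=+\infty$ and restarts from $-\infty$. Each pulse it receives lowers $V_i$ by $g$, and a spike reaches on average $K$ neurons. With the balanced scaling $I=i_0\sqrt K$, $g=g_0/\sqrt K$, the only parameters are $K$ and
$$\alpha=g/\sqrt I=g_0/(\sqrt{i_0}\,K^{3/4}).$$
We fix $K>0$ and let $\alpha\to\infty$. This is the edge $i_0/g_0^2\to0$ of the phase diagram in [10].

Measure time in units of $1/\sqrt I$ and set $V=-\sqrt I\cot\theta$, with $\theta\in\mathbb T=\mathbb R/\pi\mathbb Z$. The phase grows at unit speed, and a spike occurs at $\theta=\pi\equiv0$. A pulse acts by the circle diffeomorphism $\varphi$ defined by
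$$\cot\varphi(\theta)=\cot\theta+\alpha .$$
We write $\psi=\varphi^{-1}$.

***Mean-field description.*** The CMF treats the input as a Poisson train of rate $K\nu(t)$, where $\nu$ is the population firing rate. The phase density $w$ then satisfies
$$\partial_tw+\partial_\theta w=K\nu\,(q-w),\qquad q=\psi'\cdot(w\circ\psi),\qquad \nu(t)=w(0,t).\tag{1}$$
Every continuous probability density on $\mathbb T$ generates a unique global solution (SM1). Synchrony is measured by the Kuramoto order parameter $Z(t)=\int_0^\pi e^{2i\theta}w\,d\theta$. We use the notation
$$\varepsilon=\operatorname{arccot}\alpha\sim\frac1\alpha,\qquad \kappa=\frac K{K+1},\qquad R=\frac{\log(1+K)}\pi,\qquad d(x)=\operatorname{dist}(x,\pi\mathbb Z).$$

Let $\mathcal D$ be the set of strictly positive continuous probability densities on $[0,\pi]$, with the uniform topology. Let $\mathcal D_0$ consist of those with equal end values. Given $w_0\in\mathcal D$, we start (1) from any continuous probability densities $w_0^\alpha$ on $\mathbb T$ such that
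$$w_0^\alpha\le M_0,\qquad \sup_{\varepsilon^{3/4}\le\theta\le\pi}|w_0^\alpha-w_0|\to0,\tag{2}$$
with $M_0$ independent of $\alpha$. For $w_0\in\mathcal D_0$ one can simply take $w_0^\alpha=w_0$.

***Slow dynamics for strong pulses.*** The limit is described by a $\pi$-periodic profile $U(x,s)$ solving
$$\boxed{\ \partial_sU=\frac{U^2}{Y},\qquad Y(x,s)=\int_0^\infty e^{-Rr}\,U(x-r,s)\,dr\ }\tag{3}$$
with $U(x,0)=U_0(x)=e^{-Rx}w_0(\pi-x)$ for $0\le x<\pi$. The profile may jump at $\pi\mathbb Z$. Equation (3) is an ordinary differential equation on the positive functions in $C[0,\pi]$, and we denote its maximal time by $s_*\le\infty$.

Put $n=U/Y$. Since $\partial_xY=U-RY$,
$$\int_0^\pi n(x,s)\,dx=\pi R=\log(1+K).\tag{4}$$

**Theorem 1.** *Let $K>0$, $w_0\in\mathcal D$ and $S<s_*$, and assume (2). Set $s=\kappa\varepsilon t/\pi$. As $\alpha\to\infty$, the solution of (1) stays uniformly bounded for $s\le S$. Moreover, for every $\delta>0$,*
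$$K\nu(t)-n(t+s,s)\longrightarrow0$$
*uniformly over the times with $\delta\le s\le S$ and $d(t+s)\ge\delta$.*

Constant $U_0$ corresponds to the *asynchronous density* $w_\infty\propto e^{-R\theta}$ and gives the constant rate $R/K$.

The mechanism behind (3) can be described informally. A strong pulse sends almost every neuron to the phase $\varepsilon$, so the receiver copies the timing of the sender. Copying alone favors no firing time over another. The exceptions are the receivers within $\varepsilon$ of threshold, a fraction $\varepsilon\nu$, which fire almost at once in spite of the pulse. Their extra spikes recruit further neurons to the same timing. A firing time thus gains followers at a relative rate proportional to its present activity, which is the equation $\partial_s\log U=n$.

***Condensation of the spikes.*** This competition typically continues until the activity occupies a vanishing part of the cycle.

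**Theorem 2.** *Let $K>0$ and $w_0\in\mathcal D$.*

*(a) If $w_0$ is Lipschitz and nondecreasing, for instance uniform, then $s_*<\infty$. As $s\uparrow s_*$, $n(\cdot,s)$ converges weakly to a point mass $\log(1+K)$ at $x=0$.*

*(b) If $w_0$ is real-analytic on $[0,\pi]$ and $w_0\ne w_\infty$, then $n(\cdot,s)\to0$ as $s\uparrow s_*$, locally uniformly outside a compact set of measure zero.*

*(c) For $0<\delta<\pi$, let $\mathcal G_\delta$ be the set of $w_0$ such that $\int_{\mathbb T\setminus\Sigma}n(x,s)\,dx<\delta$ for some $s\in(0,s_*)$ and some arc $\Sigma$ of length $\delta$. Then $\mathcal G_\delta$ is open and dense in $\mathcal D$, and $\mathcal G_\delta\cap\mathcal D_0$ is open and dense in $\mathcal D_0$.*

By (4), the number of spikes per cycle does not change while they condense. Part (b) applies to arbitrarily small analytic perturbations of $w_\infty$.

***Phase synchrony: mean field and finite networks.*** By the *annealed network* we mean $N$ neurons in which every spike is delivered to every neuron independently with probability $K/N$. The initial phases are independent with density $w_0$.

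**Theorem 3.** *Let $K>0$ and $\delta>0$. There is an open dense subset of $\mathcal D_0$, containing the uniform density, with the following property. For each $w_0$ in it there are $0<c_1<c_2$ and $\alpha_0$ such that the solution of (1) starting from $w_0$ satisfies*
$$|Z(t)|>1-\delta,\qquad\Big|\int_t^{t+\pi}\nu-\frac{\log(1+K)}K\Big|<\delta\tag{5}$$
*for all $\alpha\ge\alpha_0$ and $t\in[c_1\alpha,c_2\alpha]$. For each such $\alpha$ and $t$, the empirical order parameter and the spike count per neuron of the annealed network satisfy (5) with probability tending to one as $N\to\infty$.*

*Proof.* Take $\mathcal G_{\delta'}\cap\mathcal D_0$ with $\delta'$ small. It contains the uniform density by Theorem 2(a). The inequality defining $\mathcal G_{\delta'}$ persists on a compact interval of values of $s$. For large $\alpha$, the corresponding times include an interval $[c_1\alpha,c_2\alpha]$.

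By Theorem 1, $K\nu-n(\cdot+s,s)\to0$ in $L^1(t,t+\pi)$, uniformly over these $t$. With (4), this gives the second inequality.

By (S4) below, $w(\theta,t)\le e^K\nu(t+\pi-\theta)$. Hence $w(\cdot,t)$ has mass at most $e^K\delta'/K+o(1)$ outside an arc of length $\delta'$, which gives the first inequality. The network statement follows from SM5. ∎

***Conclusions.*** In the CMF, sufficiently strong instantaneous inhibition brings uniformly distributed phases arbitrarily close to complete synchrony, whatever the fixed in-degree. The resulting activity is coherent in phase but sparse in spikes: on average a neuron fires once every $K/\log(1+K)$ cycles. Equation (3) gives a quantitative law for the formation of clusters such as those reported in [11].

The results stop at $s_*$. We do not prove that the volleys persist forever or approach a periodic orbit, and $\alpha_0$ is neither explicit nor claimed to be uniform in $K$. The network statement concerns random delivery. On a frozen graph of fixed in-degree, the Poisson closure remains an approximation.

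---

## Supplemental Material

### SM1. The pulse map and exact identities

On $[0,\pi]$ we have $\varphi(\theta)\le\theta$, $\psi(\theta)=\pi-\varphi(\pi-\theta)$ and $\varphi(\pi-\varepsilon)=\pi/2$. The derivative $\varphi'=(1+\cot^2\theta)/(1+(\cot\theta+\alpha)^2)$ is at most $1$ on $[0,\pi/2]$. Hence $\psi'\le1$ on $[\pi/2,\pi]$.

Write $\tilde\sigma=\sigma$ for $\sigma\le\pi/2$ and $\tilde\sigma=\sigma-\pi$ otherwise. The identity
$$\tan\varphi(\theta)=\sin\varepsilon\cos\varepsilon-\sin^2\!\varepsilon\,\cot(\theta+\varepsilon)$$
and the Lipschitz property of $\arctan$ give $\pi-\psi(2\varepsilon)=2\varepsilon+O(\varepsilon^3)$ and
$$|\tilde\varphi(\theta)-\varepsilon|\le\frac{C\varepsilon^2}{d(\theta+\varepsilon)},\qquad|\tilde\psi(\theta)+\varepsilon|\le\frac{C\varepsilon^2}{d(\theta-\varepsilon)},\qquad\int_0^\pi|\tilde\varphi-\varepsilon|\le C\ell,\tag{S1}$$
where $\ell=\varepsilon^2\log(1/\varepsilon)$.

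On $C(\mathbb T)$, Eq. (1) is a continuous quadratic perturbation of the generator of rotations, so it has a unique local mild solution. Mass is conserved. Nonnegativity follows from Duhamel's formula, applied first with $\nu$ replaced by its positive part. The function $W(\theta,t)=\int_0^\theta w$ is $C^1$ and satisfies
$$\partial_tW=\nu-J,\qquad J=w-K\nu\,(W\circ\psi-W).$$
Thus $(\partial_t+\partial_\theta)W\ge\nu$, and $\int\nu\le1$ over any interval of length at most $\pi$. Gronwall's inequality now gives global existence.

We use an integrating factor, as is customary for renewal equations [16]. Let
$$y(t)=e^{K\int_0^t\nu},\qquad b=y\nu=y'/K,\qquad m_t(d\sigma)=q(\sigma,t+\sigma)\,d\sigma .$$
For $0\le\theta_0\le\theta\le\pi$ and $t+\theta_0\ge0$, integration along a characteristic gives
$$(yw)(\theta,t+\theta)=(yw)(\theta_0,t+\theta_0)+K\int_{\theta_0}^\theta b(t+\sigma)\,m_t(d\sigma).\tag{S2}$$
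Differentiating $W(\psi(\sigma),t+\sigma)$ in $\sigma$ gives
$$m_t[\theta_0,\theta]=\Big[W(\psi(\sigma),t+\sigma)\Big]_{\theta_0}^{\theta}+\int_{\theta_0}^\theta\big[J(\psi(\sigma),t+\sigma)-\nu(t+\sigma)\big]d\sigma.\tag{S3}$$
Note also that $m_t$ is the image under $\varphi$ of the measure $w(\chi,t+\varphi(\chi))\,d\chi$.

By (S2), $yw$ is nondecreasing along characteristics. Since $y(t+\pi)\le e^Ky(t)$,
$$w(\theta,t)\le e^K\nu(t+\pi-\theta).\tag{S4}$$

Finally, set $u=e^{-Rt}b$ and $a=e^{-Rt}y/K$. Because $e^{R\pi}=K+1$, for $t\ge0$ we have
$$u(t+\pi)=(1-\kappa)u(t)+\kappa\int_0^\pi u(t+\sigma)e^{R\sigma}m_t(d\sigma),\tag{S5}$$
$$K\nu=\frac ua,\qquad a(t)=\frac{e^{-Rt}}K+\int_0^te^{-Rr}u(t-r)\,dr.\tag{S6}$$

### SM2. The gain over one cycle

In SM2 and SM3 we assume that $w\le M$ on a time interval $[0,t_1]$ with $t_1\le\pi S/(\kappa\varepsilon)$. Only times in this interval are used, and the assumption is removed at the end of SM3. Constants $C$ may depend on $K,S,w_0,M$, but not on $\varepsilon$. All error terms are uniform in time.

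**Lemma 1.** *On any part of a characteristic lying in $[0,t_1]$, the measure $m_t$ has mass at most $1+C\varepsilon$, and*
$$m_t[2\varepsilon,\pi]\le C\varepsilon,\qquad\int|\tilde\sigma-\varepsilon|\,dm_t\le C\ell .$$
*For $t\ge0$ we have $m_t[0,\theta]=W(\psi(\theta),t+\theta)+O(\varepsilon)$. Moreover, $u\le C$ and $1/(K+1)\le e^{-Rt}y\le C$.*

*Proof.* The two displayed bounds follow from $w\le M$, the value of $\psi(2\varepsilon)$ and (S1). The other claims on $m_t$ follow by using (S3) on the part $\sigma\le2\varepsilon$.

For the last claim let $H=e^{-Rt}y\int_0^\pi e^{R\theta}w\,d\theta$. Then $H/(K+1)\le e^{-Rt}y\le H$ and $u\le MH$. Equation (1) gives
$$H'=Ku\int_0^\pi(e^{R\varphi}-1)\,w\,d\theta\in[0,C\varepsilon H],$$
because $\int\varphi\le C\varepsilon$. Hence $1\le H\le C$. ∎

In particular, the *gain*
$$F(t)=\frac1\varepsilon\Big(\int_0^\pi e^{R\sigma}dm_t-1\Big)$$
is bounded. The next lemma identifies it. Let $k=\varepsilon^{7/8}$.

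**Lemma 2.** *Let $t\ge k$. If $|\nu-\bar\nu|\le\eta$ on $[t-k,t+2k]\cup[t+\pi-k,t+\pi]$ for some number $\bar\nu$, then*
$$F(t)=R+K\bar\nu+O(\eta)+o(1).$$

*Proof.* Let $\mathcal E$ denote any term $O(\eta)+o(1)$. We first evaluate $w$ and $J$ on both sides of the threshold.

(i) Let $\chi\ge\pi-k$. Since $q\le M$ on $[\chi,\pi]$, following the characteristic to the threshold gives $w(\chi,r)=\nu(r+\pi-\chi)+O(k)$. Also $J(\chi,r)=w(\chi,r)+O(k)$.

(ii) Let $\chi\le k$, $|\chi-\varepsilon|\ge\varepsilon^{3/2}$ and $r\in[t,t+2\varepsilon]$. By (S1), $W(\psi(\chi),r)=\mathbf 1_{\chi>\varepsilon}+o(1)$, while $W(\chi,r)=o(1)$. Lemma 1 gives $m_{r-\chi}[0,\chi]=\mathbf 1_{\chi>\varepsilon}+o(1)$. On $[r-\chi,r]$ the function $y$ changes by a factor $1+O(k)$. Hence (S2) yields
$$w(\chi,r)=\bar\nu\,(1+K\mathbf 1_{\chi>\varepsilon})+\mathcal E,\qquad J(\chi,r)=\bar\nu+\mathcal E .$$

For $\sigma\in(0,2\varepsilon)$, the point $\chi=\psi(\sigma)$ falls under (i) or (ii) except on a set of measure $O(\varepsilon^2/k+\varepsilon^{3/2})=o(\varepsilon)$. This follows from (S1) and from $\varphi'\le1$ on $[0,\pi/2]$. The integral in (S3) over $[0,2\varepsilon]$ is therefore $\varepsilon\mathcal E$. Evaluating the boundary term by (i), we obtain
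$$m_t[0,2\varepsilon]=1-2\varepsilon\bar\nu+\varepsilon\mathcal E .$$

The masses $m_t[2\varepsilon,\pi/2]$ and $m_t[\pi/2,\pi]$ are the integrals of $w(\chi,t+\varphi(\chi))$ over $[\psi(2\varepsilon),\pi-\varepsilon]$ and $[\pi-\varepsilon,\pi]$. Both intervals have length $\varepsilon+O(\varepsilon^3)$. Outside a set of measure $o(\varepsilon)$ we have $|\tilde\varphi(\chi)|\le k$. The time $t+\varphi(\chi)+\pi-\chi$ then lies in the first or the second window of the hypothesis, respectively. By (i), each of the two masses equals $\varepsilon\bar\nu+\varepsilon\mathcal E$.

Lemma 1 now gives
$$\int e^{R\sigma}dm_t=e^{R\varepsilon}\Big(m_t[0,\tfrac\pi2]+(K+1)\,m_t[\tfrac\pi2,\pi]\Big)+O(\ell)=1+\varepsilon(R+K\bar\nu+\mathcal E).\qquad∎$$

### SM3. Proof of Theorem 1

We compare $u$ with a monotone difference scheme that smooths the jump of $U_0$ in the same way as (1) does. Let $h=\varepsilon^{3/4}$.

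**Step 1: a maximum principle.** Let $\mu_t$ be the probability measure on $[0,\pi]$ proportional to $(1-\kappa)\delta_0+\kappa e^{R\sigma}m_t$, and define
$$\mathcal Lf(t)=f(t+\pi)-\int f(t+\sigma)\,\mu_t(d\sigma).$$
Equation (S5) becomes
$$\mathcal Lu(t)=\kappa\varepsilon F(t)\,u(t+\pi)+O(\varepsilon^2).\tag{S7}$$

Let $f$ be continuous, $t_0\ge0$ and $E(t)=\sup_{[t_0,t]}f_+$. Suppose that $t\ge t_0+\pi$ and $\mathcal Lf\le\gamma$ on $[t-\frac{3\pi}2,t-\pi]\cap[t_0,\infty)$, with $\gamma\ge0$. Then
$$E(t)\le E(t')+2\gamma,\qquad t'=\max(t-\tfrac\pi2,\ t_0+\pi).\tag{S8}$$
Indeed, each $\mu_r$ gives $[\pi/2,\pi]$ mass at most $1/2$ for small $\varepsilon$. Hence $f\le\frac12E(t')+\frac12E(t)+\gamma$ on $[t',t]$.

**Step 2: consistency.** Put $Pf(x)=(1-\kappa)f(x)+\kappa f(x+\varepsilon)$. Suppose that $\pi$-periodic functions $p_j$, with Lipschitz constants at most $C/h$, satisfy
$$p_{j+1}=Pp_j+\kappa\varepsilon G_j,\qquad\|G_j\|_\infty\le C,\qquad\|G_{j+1}-G_j\|_\infty=o(1).$$
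Define $p_\lambda$ for real $\lambda\ge0$ by linear interpolation, and call $p(t)=p_{t/\pi}(t)$ the *interpolant*. We claim that
$$\mathcal Lp(t)=\kappa\varepsilon\,G_{\lfloor t/\pi\rfloor}(t)+o(\varepsilon).\tag{S9}$$

Since $\|p_{j+1}-p_j\|_\infty\le C\varepsilon/h$, we have $p(t+\sigma)=p_{t/\pi}(t+\tilde\sigma)+O(\sigma\varepsilon/h)$. By Lemma 1, $\int\sigma\,d\mu_t=O(\varepsilon)$ and the atom of $\mu_t$ has mass $1-\kappa+O(\varepsilon)$. The integral of $|\tilde\sigma-\varepsilon|$ against the rest of $\mu_t$ is $O(\ell)$. Therefore
$$\int p(t+\sigma)\,d\mu_t=Pp_{t/\pi}(t)+O(\ell/h).$$
As $\ell/h=o(\varepsilon)$, (S9) follows.

**Step 3: the scheme.** Fix $S'\in(S,s_*)$. For $s\le S'$, the function $Y$ is Lipschitz in $(x,s)$ and bounded below, and
$$\frac1U=\frac1{U_0}-\Xi,\qquad\Xi(x,s)=\int_0^s\frac{ds'}{Y(x,s')}.\tag{S10}$$
Let $p_0(x)$ be the average of $U_0$ over $[x-h,x+h]$. For $s_j=\kappa\varepsilon j\le S'$, define $p_j$ by the recursion of Step 2 with
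$$G_j(x)=Rp_j(x)+\frac{p_j(x)^2}{e^{Rs_j}\,Y(x+s_j,s_j)} .$$
This recursion preserves the order of nonnegative functions, so we can use barriers as in the theory of monotone schemes [17].

For small $\gamma>0$, mollify at scale $\gamma$ the functions
$$\inf_{|x'-x|\le\gamma}\frac1{U_0(x')}-\gamma\qquad\text{and}\qquad\sup_{|x'-x|\le\gamma}\frac1{U_0(x')}+\gamma,$$
and call the results $c^+$ and $c^-$. Choose smooth functions $r^\pm(x,s)$, periodic in $x$, with $\gamma\le\pm(r^\pm-1/Y)\le2\gamma$. Set $1/U^\pm=c^\pm-\int_0^sr^\pm$.

Since $\Xi$ is Lipschitz, $1/U^\pm\ge\inf(1/U)-C\gamma>0$. Thus $U^\pm$ are smooth and satisfy $\partial_sU^\pm=r^\pm(U^\pm)^2$. As $\gamma\to0$ they converge to $U$ uniformly on $\{d(x)\ge\delta\}$.

For small $\varepsilon$, Taylor's formula shows that $e^{Rs_j}U^\pm(x+s_j,s_j)$ are a supersolution and a subsolution of the recursion. They enclose $p_0$, and hence every $p_j$. Consequently $0\le p\le M_1$, with $M_1$ independent of $M$, and
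$$p(t)-e^{Rs}U(t+s,s)\to0\quad\text{uniformly where }d(t+s)\ge\delta.\tag{S11}$$

Also $\operatorname{Lip}p_{j+1}\le(1+C\varepsilon)\operatorname{Lip}p_j+C\varepsilon$, so $\operatorname{Lip}p_j\le C/h$ and $\|G_{j+1}-G_j\|_\infty=O(\varepsilon/h)$. Hence (S9) applies.

**Step 4: the initial layer.** Apply (S2) to the characteristics issuing from time $0$. By Lemma 1, $b(t)=w_0^\alpha(\pi-t)+O(\varepsilon)$ on $[0,\pi-h]$, so $u=U_0+o(1)$ there. For $t\in[\pi-h,\pi]$, all but $O(\varepsilon)$ of the integral in (S2) involves $b$ at times in $[0,2\varepsilon]$. Hence $u\le(K+1)M_0+o(1)$ on $[0,\pi]$.

Let $T_0=\varepsilon^{-3/4}$. Since $\mathcal Lu=O(\varepsilon)$ and $\varepsilon T_0\to0$, (S8) extends this bound to $[0,2T_0]$.

Let $\beta_0$ be $\pi$-periodic, equal to $1$ for $d(x)\le h$, equal to $0$ for $d(x)\ge2h$, and linear in between. Let $\beta$ be the interpolant of $P^j\beta_0$. On $[0,\pi]$ we have
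$$|u-p|\le C\beta+o(1).$$
By (S7) and (S9), $\mathcal L\big(\pm(u-p)-C\beta\big)=O(\varepsilon)$. By (S8), the same inequality therefore holds on $[0,2T_0]$.

Now $P^j\beta_0(x)=\mathbb E\,\beta_0(x+\varepsilon B_j)$, where $B_j$ is binomial with parameters $j$ and $\kappa$. For $j$ of order $T_0$, at most $4h/\varepsilon+1$ values of $B_j$ contribute, each with probability $O(j^{-1/2})$. Thus $\beta=O(\varepsilon^{1/8})$ on $[T_0,2T_0]$, and $u-p=o(1)$ there.

**Step 5: stability.** Let $E(t)=\sup_{[T_0,t]}|u-p|$ and $\hat a(t)=e^{Rs}Y(t+s,s)$. Take $t\ge2T_0$. In (S6), the times before $T_0$ make an exponentially small contribution. With (S11) and the boundedness of $p$, this gives on $[t-2\pi,t]$
$$a=\hat a+O(E(t))+o(1),\qquad K\nu=p/\hat a+O(E(t))+o(1).\tag{S12}$$

The function $p/\hat a$ changes by $O(k/h)=o(1)$ over times of order $k$, and by $O(\varepsilon/h)=o(1)$ under a shift by $\pi$. Lemma 2 therefore gives
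$$F=R+p/\hat a+O(E(t))+o(1)\qquad\text{on }[t-\tfrac{3\pi}2,t-\pi].$$
By (S7) and (S9), $|\mathcal L(u-p)|\le\varepsilon\,(CE(t)+o(1))$ on that interval. Then (S8) yields
$$E(t)\le E(t-\pi/2)+\varepsilon\,(CE(t)+o(1)).$$
Iterating $O(1/\varepsilon)$ times gives $E=o(1)$ up to $t_1$.

**Step 6: removing the assumed bound.** We have shown that $u\le M_2:=\max(M_1,(K+1)M_0)+1$ on $[0,t_1]$ for small $\varepsilon$. By Lemma 1, $b(r)\le(K+1)M_2\,y(t)$ for $r\le t$. Then (S2) gives
$$w\le M_0+(K+1)^2M_2+o(1).$$
The constant $M_2$ does not depend on $M$, so we may choose $M=M_0+(K+1)^2M_2+1$. For small $\varepsilon$, the continuous function $\|w(\cdot,t)\|_\infty$ cannot then reach $M$ while $s\le S$. The convergence follows from (S11) and (S12). ∎

### SM4. Proof of Theorem 2

**Preliminaries.** Let $\bar U=\int_0^\pi U\,dx$. Periodizing the kernel in (3) gives
$$\bar U/K\le Y\le\bar U/\kappa .\tag{S13}$$
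Using $U=\partial_xY+RY$ and (4), we find
$$\frac{\bar U'}{\bar U}-R=\frac1{\bar U}\int_0^\pi\frac{(\partial_xY)^2}Y\,dx=\Lambda',\qquad\Lambda:=\log\frac{\bar U}\pi-\frac1\pi\int_0^\pi\log U\,dx.\tag{S14}$$

Since $\Xi\le1/U_0$, the quantity $\zeta(s)=\int_s^{s_*}ds'/\bar U$ is finite, and it tends to $0$ as $s\uparrow s_*$. Let $\Gamma(x)=\lim_{s\uparrow s_*}1/U(x,s)$. By (S10) and (S13),
$$\Gamma+\kappa\zeta\le1/U\le\Gamma+K\zeta .\tag{S15}$$
So $\Gamma$ is continuous on $[0,\pi]$, and $A=\{\Gamma=0\}$ is compact. The set $A$ is not empty. Otherwise $U$ would be bounded and $s_*=\infty$, contradicting $\bar U'\ge R\bar U$.

**Lemma 3.** *If $w_0$ is Lipschitz, then $\bar U\to\infty$ as $s\uparrow s_*$, and $n\to0$ locally uniformly on $[0,\pi]\setminus A$.*

*Proof.* If $s_*=\infty$, the divergence follows from $\bar U'\ge R\bar U$. Suppose that $s_*<\infty$ and that $\bar U$ is bounded. We have
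$$\partial_x\Xi=-\int_0^s\frac{n-R}Y\,ds',\qquad\int_0^sn\,ds'=\log\frac U{U_0}.$$
Hence $f=1/U(\cdot,s)$ satisfies $|f'|\le C(1+|\log f|)$ almost everywhere on $(0,\pi)$, uniformly in $s$. Now $\min f\to0$, whereas $\max f\ge\pi/\bar U$ stays away from zero. Therefore
$$\bar U=\int_0^\pi\frac{dx}f\ge\frac1C\int_{\min f}^{\max f}\frac{d\xi}{\xi(1+|\log\xi|)}\to\infty,$$
a contradiction. Finally, $n\le K/(\Gamma\bar U)$ outside $A$. ∎

**Part (a).** We have
$$e^{-Rx}\Gamma(x)=\frac1{w_0(\pi-x)}-\int_0^{s_*}\frac{ds}{e^{Rx}Y(x,s)} .$$
The first term is nondecreasing in $x$, and $\partial_x(e^{Rx}Y)=e^{Rx}U>0$. So the right side increases, at a rate bounded below by the contribution of small $s$. Hence $A=\{0\}$ and $\Gamma\ge cx$ for some $c>0$.

Lemma 3 and (4) give the weak limit. By (S15), $\bar U\le C\log(2+1/\zeta)$, so $s_*=\int_0^{\zeta(0)}\bar U\,d\zeta<\infty$. ∎

**Part (b).** By Lemma 3, it suffices to show that $|A|>0$ forces $U_0$ to be constant. Assume $|A|>0$. Then (S15) gives $|A|/K\le\zeta\bar U\le\pi/\kappa$. Thus $-\zeta'$ is comparable to $\zeta$, and $s_*=\infty$.

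*We first show that $A=[0,\pi]$.* Let $\mathcal B$ be the Banach space of continuous functions $f$ on $[0,\infty)$ with finite norm $\sup\zeta|f|$. Define
$$\mathcal F(f)(s)=\Big(\int_s^\infty\frac{ds'}{f(s')}\Big)^{-1}\qquad\text{on }\mathcal O=\{f\in\mathcal B:\ \inf\zeta f>0\}.$$
This is an analytic map into $\mathcal B$. Indeed, on a complex neighborhood of a point of $\mathcal O$ we have $\operatorname{Re}(1/f)\ge c\zeta$, and $\int_s^\infty\zeta$ is comparable to $\zeta(s)$.

Put $B(x)=w_0(\pi-x)$ and $f_x=e^{Rx}Y(x,\cdot)\in\mathcal O$. By (S10),
$$\partial_xf_x(s)=e^{Rx}U(x,s)=\Big(\frac1{B(x)}-\int_0^s\frac{ds'}{f_x(s')}\Big)^{-1}.\tag{S16}$$
The right side is bounded in $\mathcal B$, so $x\mapsto f_x$ is Lipschitz.

Let $H_0(f)=\mathcal F(f)(0)$. Then $x\in A$ exactly when $B(x)=H_0(f_x)$, and in that case the right side of (S16) equals $\mathcal F(f_x)$. Let $A'$ be the set of Lebesgue density points of $A$. Integrating (S16) shows that $x\mapsto f_x$ is differentiable in $\mathcal B$ at each $x\in A'$, with derivative $\mathcal F(f_x)$.

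Define $H_{j+1}(f)=DH_j(f)\,\mathcal F(f)$. The set $A'$ has no isolated points, so repeated differentiation along $A'$ gives
$$B^{(j)}(x)=H_j(f_x)\qquad\text{for all }j\ge0\tag{S17}$$
at each of its points. The set of $x\in(0,\pi)$ satisfying (S17) is thus nonempty, and it is relatively closed.

It is also open. Let $x_0$ belong to it, and let $\hat f_x$ be the analytic local solution of $\partial_x\hat f=\mathcal F(\hat f)$ with $\hat f_{x_0}=f_{x_0}$. The analytic functions $H_0(\hat f_x)$ and $B(x)$ have the same Taylor series at $x_0$, so they agree on an interval around it. There $\hat f$ solves (S16). For each finite $S$, (S16) is a locally Lipschitz differential equation in $C[0,S]$. Hence $\hat f=f$ on that interval, and (S17) holds on it.

By connectedness (S17) holds on $(0,\pi)$. The case $j=0$ gives $A=[0,\pi]$.

*We now conclude.* By (S15), $\rho=\pi U/\bar U$ stays between two positive constants. So $\Lambda=\pi^{-1}\int(\rho-1-\log\rho)\,dx$ is bounded. By $U=\partial_xY+RY$, Poincaré's inequality and (S14),
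$$\Lambda\le C\|\rho-1\|_2^2\le C\|\partial_xY\|_2^2/\bar U^2\le C\Lambda' .$$
If $\Lambda(0)>0$, then $\Lambda$ would grow exponentially. Hence $\Lambda(0)=0$ and $U_0$ is constant. ∎

**Part (c).** Openness follows from continuous dependence in (3). For density it suffices to approximate a Lipschitz $w_0$.

Take a small $\eta\in(0,\min1/U_0)$ and a point $x_0\in(0,\pi)$ with $\Gamma(x_0)<\eta$. There is $s_\eta\in(0,s_*)$ with $1/U(x_0,s_\eta)=\eta$. Let $a_0=\min_x1/U(x,s_\eta)>0$. Choose $s_1<s_\eta$ so close to $s_\eta$ that
$$0<a_1:=\frac1{U(x_0,s_1)}-\eta\le\frac{a_0}{4(K+1)} .$$

Let $\omega$ be a tent function of height $1$ at $x_0$, supported on an interval $\Sigma\subset(0,\pi)$ of length $\gamma\le\delta$. Let $\hat U$ solve (3) with $1/\hat U_0=1/U_0-\eta\omega$. Multiplying a solution of (3) by a positive constant gives a solution with the same $n$. So $\hat U_0$ corresponds, after normalization, to a Lipschitz density within $O(\eta)$ of $w_0$. This density lies in $\mathcal D_0$ if $w_0$ does.

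For small $\gamma$ we have $1/U-\eta\omega\ge a_1/2$ for all $s\le s_1$. As long as $1/\hat U\ge a_1/4$, Gronwall's inequality gives $\|\hat U-U\|_1\le C\gamma$, and hence $|\hat\Xi-\Xi|\le C\gamma$. By (S10), these bounds persist up to $s_1$ when $\gamma$ is small. At that time
$$1/\hat U(x_0)\le2a_1,\qquad1/\hat U\ge3a_0/4\quad\text{outside }\Sigma .$$

After $s_1$, the function $\hat\Xi$ can increase by at most $2a_1$ at $x_0$. By (S13), it can increase by at most $2(K+1)a_1\le a_0/2$ at any other point. Thus $\hat\Gamma\ge a_0/4$ outside $\Sigma$. By Lemma 3, $\hat n\to0$ uniformly there, so the perturbed density belongs to $\mathcal G_\delta$. ∎

### SM5. The annealed network

Fix $\alpha$, $w_0\in\mathcal D_0$ and a finite time horizon. On it, $c\le\nu$ and $w\le C$, with positive constants that may now depend on $\alpha$. We show that, in probability, the empirical phase distribution converges weakly to $w(\cdot,t)$ at each time. We also show that the spike count per neuron $\tau_N$ converges uniformly to $\tau=\int\nu$.

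By the Markov property, it suffices to propagate convergence over an interval of fixed length $\Delta<\pi/2$. Call this interval $[0,\Delta]$, count spikes from its start, and let $\theta_i$ be the phases at that moment. Then $\tau_N,\tau\le1$. Put $\eta=\sup_{[0,\Delta]}|\tau_N-\tau|$.

Draw in advance the targets of the first, second, and later spikes. By time $t$, neuron $i$ has received $\Pi_i(\tau_N(t))$ pulses. Here the $\Pi_i$ are independent Bernoulli processes on the grid $N^{-1}\mathbb N$. They are independent of the $\theta_i$ and converge to Poisson processes of rate $K$.

Compare each neuron with a copy that starts at $\theta_i$ and is driven by $\Pi_i(\tau(t))$. Equation (1) is the forward equation of a neuron with Poisson input of rate $K\nu$. By the law of large numbers, the copies therefore have limiting distribution $w$ and limiting spike count $\tau$.

Given its pulse times, neuron $i$ fires by time $t$ exactly when $\theta_i\ge\vartheta_i(t)$, where $\vartheta_i(t)$ is obtained by running the dynamics backward from $(\pi,t)$. This backward path stays in $[\pi-\Delta,\pi]$, where $1-C\Delta\le\psi'\le1$. Moving one pulse by a time $r$ thus changes $\vartheta_i(t)$ by at most $C\Delta r$.

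Pulses later than $t$ may be placed at $t$, since $\psi(\pi)=\pi$. With this convention, corresponding pulse times of a neuron and its copy differ by at most $\eta/c$. If $\bar\vartheta_i$ is the threshold of the copy, then
$$|\vartheta_i(t)-\bar\vartheta_i(t)|\le C\Delta\,\eta\,\Pi_i(1).$$

For deterministic $\eta'\in[0,1]$, consider the two fractions of neurons with $\theta_i\ge\bar\vartheta_i(t)\pm C\Delta\eta'\,\Pi_i(1)$. Since $w$ is bounded, they converge to continuous limits within $C'\Delta\eta'$ of $\tau(t)$. They are monotone in $t$ and in $\eta'$, so the convergence is uniform in both variables, and we may take $\eta'=\eta$. This gives
$$\eta\le C'\Delta\,\eta+o(1)\quad\text{in probability}.$$

Choose $\Delta$ with $C'\Delta\le1/2$. Then $\eta\to0$, so the pulse times approach those of the copies. At each fixed time, the phases of all but a vanishing fraction of the neurons therefore approach those of their copies. This completes the induction. ∎
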